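# Learning the Conditioning Set for Greedy Variable Selection in High-Dimensional Cox Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional screening and greedy selection can miss marginally weak but jointly strong signals unless they condition on suitable variables. We show that such variables can be learned from the covariates alone. Suppose that the $p$ covariates are sub-Gaussian, and that the smallest eigenvalue of their correlation matrix is bounded away from zero after adjustment for some $h$ unknown variables. These may be latent or observed, and their loadings are arbitrary. If $n\gtrsim h^2\log(np)$, one semidefinite program and a rounding step find at most $4h$ covariates given which a sparse eigenvalue condition holds. We then consider an $s$-sparse Cox model whose linear predictor has bounded variance, under a positivity condition on follow-up. A Chebyshev greedy algorithm with replacement, started from the learned set and applied to a paired partial likelihood, has squared prediction error of order $(s+h)\log(np)/n$ once $n\gtrsim(s+h^2)\log(np)$. After trimming, it is selection consistent under a minimum signal condition. The same bounds hold in linear regression, where the previous polynomial-time bounds for arbitrary loadings were quadratic in $s$. The exponent of $h$ in the sample size cannot be lowered if negative-spike sparse principal component analysis is computationally hard.

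**Key words and phrases:** Chebyshev greedy algorithm, conditional screening, latent factors, semidefinite programming, variable selection consistency.

## 1. Introduction

The gene expression profiles used to predict survival are far from uncorrelated. Batch effects and regulatory genes move many measurements at once, and the prognostic signal may be a contrast between genes that show no association with the outcome individually. Conditional screening (Barut, Fan and Verhasselt (2016); Hong, Kang and Li (2018)) looks for such signals after adjusting for a set $\mathcal C$ of covariates. Its guarantees presuppose that $\mathcal C$ is suitable.

Lin, Cheng and Ing (2023) pointed out that the usual choices of $\mathcal C$ are not known to be suitable, and let a greedy algorithm build the set instead. They studied the Chebyshev greedy algorithm (CGA; Temlyakov (2015)), forward regression (FR; Hong, Zheng and Li (2019)), and an intermediate method called the gCGA.

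Two examples show what remains unresolved. In the most difficult simulation of Lin, Cheng and Ing, one relevant covariate is $Z_3=2W_3$, and every irrelevant covariate is $W_3$ plus independent standard normal noise. The covariance matrix of $Z_3$ and $k$ irrelevant covariates then has an eigenvalue of at most $4/k$. This design lies outside the eigenvalue condition under which the three algorithms were analyzed.

In the second example, let $Z_1,W,Z_3,\ldots,Z_p$ be independent standard normal variables, let $Z_2=Z_1+\epsilon W$, and let the hazard be $e^W$. This is a Cox model with two relevant covariates. However, $Z_1$ is independent of the outcome, and $Z_2$ is almost a copy of $Z_1$. For small $\epsilon$, a rule that adds one variable at a time has little reason to prefer either of them to noise.

Both examples become orthogonal designs after conditioning on at most three covariates. This suggests the question studied here: if a small, suitable conditioning set exists, can a comparable one be found efficiently?

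We answer this question for sub-Gaussian covariates whose correlation matrix, after adjustment for some unknown $h$-dimensional vector, has smallest eigenvalue bounded away from zero. Write $L_n=\log(np)$.

1. If $n\gtrsim h^2L_n$, a semidefinite program that does not use the outcome leads to at most $4h$ covariates given which the sparse eigenvalues are bounded away from zero (Theorem 1). The size of the program does not depend on $h$.
2. Started from this set, a CGA with replacement attains the rate $(s+h)L_n/n$ once $n\gtrsim(s+h^2)L_n$ (Theorem 2). In the Cox model, this uses a paired partial likelihood and requires a linear predictor of bounded variance and a positive probability of follow-up. No bound on the coefficients is needed. Exact selection follows under a minimum signal condition (Theorem 3).
3. For $h\le s$, the rate is minimax up to the argument of the logarithm. Under an existing hardness conjecture, $h^2$ cannot be replaced with $h^{2-\epsilon}$ (Proposition 2).

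The closest earlier work is that of Kelner et al. (2024) on Gaussian linear regression. They introduced a rescaled Lasso for two classes of ill-conditioned designs: factor models with arbitrary loadings, and covariance matrices with a few outlying eigenvalues (see also Kelner et al. (2023)). The table compares their bounds with those of Theorems 2 and 4. Logarithmic factors are omitted, the noise variance is one, and the non-outlying eigenvalues are within a fixed ratio of each other.

| Gaussian design | Quantity | Kelner et al. (2024) | This paper |
|---|---|---|---|
| $h$ factors | sample size | $s^2+h$ | $s+h+\min(s,h)^2$ |
| $h$ factors | $n\times$ squared error | $s^2+h$ | $s+h$ |
| $r\ge1$ outliers at each end | sample size | $s^4+rs^2$ | $s^2+rs$ |
| $r\ge1$ outliers at each end | $n\times$ squared error | $s^4+rs^2$ | $rs$ |

Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) gave evidence that a sample size of $s^2$ is necessary for efficient algorithms, using an example in which $h$ is of order $s$. Our results show that the quadratic cost is governed by $\min(s,h)$. They also show that it concerns only the sample size: beyond that threshold, no quadratic term remains in the error.

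Factor-adjusted selection (Kneip and Sarda (2011); Fan, Ke and Wang (2020)) requires factors strong enough to be estimated by principal components. A recent low-rank adjustment for Cox regression (arXiv:2612.45926) is analyzed under an irrepresentability condition. We need neither requirement. Chandrasekaran, Meka and Stavropoulos (2025) allow general designs in linear regression, but require a random support, whereas our results hold for every support.

Section 2 constructs the conditioning set, and Section 3 treats estimation and selection. Section 4 gives the extension to outlying eigenvalues and the lower bounds. Section 5 concludes. The proofs are in the Supplementary Material that follows it.

Throughout, $\Sigma=\operatorname{cov}(Z)$, $\|v\|_\Sigma^2=v'\Sigma v$, $\|v\|$ is the Euclidean norm, and $\|v\|_0$ is the number of nonzero entries of $v$. The symbols $\operatorname{var}(\cdot\mid F)$ and $\operatorname{cov}(\cdot\mid F)$ refer to residuals from the best *linear* predictor based on $F$. Positive constants $c,C,\ldots$ depend only on the quantities $\eta,\mu,b_0,\rho$ in the conditions below, and may change from line to line. "With high probability" means with probability at least $1-C/(np)$.

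## 2. Learning the Conditioning Set

### 2.1. Preliminaries

We observe $n=2N$ independent and identically distributed subjects, with covariate vectors $\boldsymbol Z_1,\ldots,\boldsymbol Z_n$ distributed as $Z=(Z_1,\ldots,Z_p)'$. Let $X$ be the $N\times p$ matrix with rows $(\boldsymbol Z_{2k-1}-\boldsymbol Z_{2k})'/\sqrt n$, so that $E(X'X)=\Sigma$. Denote its columns by $x_j$, and the projection onto the span of $\{x_j:j\in J\}$ by $P_J$.

The procedure has two inputs: a target eigenvalue $\mu\in(0,1]$ and an integer $m\ge1$. Set $\nu=\mu/4$.

**Step 1.** Over symmetric matrices $\Pi\in\mathbb R^{N\times N}$ and $U\in\mathbb R^{p\times p}$, and vectors $d\in[0,\infty)^p$, solve

$$
\begin{aligned}
\text{minimize}\quad&\operatorname{tr}\Pi\\
\text{subject to}\quad&0\preceq\Pi\preceq I,\qquad x_j'(I-\Pi)x_j\le d_j\quad\text{for all }j,\\
&X'X\succeq\nu\{\operatorname{diag}(d)-U\},\qquad |U_{ij}|\le\frac{\sqrt{d_id_j}}{2m}\quad\text{for all }i,j.
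\end{aligned}\tag{2.1}
$$

The last constraints are $2\times2$ linear matrix inequalities, so (2.1) is a semidefinite program. Its feasible set is compact and contains $(\Pi,d,U)=(I,0,0)$. Let $(\hat\Pi,\hat d,\hat U)$ be a solution, and put $\hat h=\operatorname{tr}\hat\Pi$.

**Step 2.** Let $q$ be the number of eigenvalues of $\hat\Pi$ above $1/2$. Let $\mathcal C_0$ index a basis chosen from $\{x_j:\hat d_j=0\}$, and put $q_1=q-|\mathcal C_0|$. For $\hat d_j>0$, define
$$u_j=(I-P_{\mathcal C_0})x_j/(2\hat d_j)^{1/2}.$$

**Step 3.** If the $u_j$ span a space of dimension at most $2q_1$, let $\mathcal C_1$ index a basis chosen from them. Otherwise, choose $2q_1$ of them by Gram–Schmidt orthogonalization with largest-residual pivoting. Then exchange a chosen vector for an unchosen one as long as some exchange more than doubles the Gram determinant, and let $\mathcal C_1$ index the result. Return $\hat{\mathcal C}=\mathcal C_0\cup\mathcal C_1$.

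The matrix $\Pi$ stands for the projection onto the unknown conditioning variables. The key point is that the residual variances are linear in $\Pi$. We can therefore search for the conditioning variables, and certify the eigenvalue condition that they produce, in the same convex program. Unlike minimum trace factor analysis (Saunderson et al. (2012)), the program is invariant to the scales of the covariates, and a strong factor costs no more than a weak one.

The individual devices have precedents. The relaxation of a projection is used in subspace approximation (Varadarajan et al. (2007)). The matrix $U$ is a scaled form of the dual variable of d'Aspremont et al. (2007). Determinant exchanges are standard in rank-revealing factorizations (Gu and Eisenstat (1996)).

Write $\hat\sigma_j=\|(I-P_{\hat{\mathcal C}})x_j\|$. The output comes with a guarantee that needs no model.

**Proposition 1.** *For every matrix $X$, we have $|\hat{\mathcal C}|\le4\hat h$ and $\hat\sigma_j^2\le16\hat d_j$ for all $j$. Moreover, if $\|v\|_0+|\hat{\mathcal C}|\le m$, then*
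$$\|(I-P_{\hat{\mathcal C}})Xv\|^2\ge\frac{\mu}{128}\sum_j\hat\sigma_j^2v_j^2 .$$

### 2.2. Analysis of the conditioning set

We use the following conditions.

**(C1)** $EZ=0$, and $E\exp\{(v'Z)^2/(\eta^2\|v\|_\Sigma^2)\}\le2$ whenever $\|v\|_\Sigma>0$.

**(C2)** For some integer $h\ge1$, there are a square-integrable random vector $F\in\mathbb R^h$ and numbers $d_j^*\ge\operatorname{var}(Z_j\mid F)$ such that $\Sigma\succeq\mu\operatorname{diag}(d^*)$.

Condition (C2) holds if the covariates that are not linear functions of $F$ have a partial correlation matrix, given $F$, with smallest eigenvalue at least $\mu$. Neither $F$ nor $d^*$ is known. The components of $F$ may be latent factors or covariates, and their loadings may be weak, strong, sparse or dense. The residual variances may differ by any amount, and $\Sigma$ may be singular. There is no condition on the largest eigenvalue.

All four simulation designs of Lin, Cheng and Ing (2023) satisfy (C2) with $h\le3$ and $\mu\ge1/3$. The second example in Section 1 satisfies it with $h=\mu=1$, for every $\epsilon$.

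**Theorem 1.** *Assume (C1) and (C2). Suppose that $m\ge4h$ and $n\ge Cm^2L_n$, for a sufficiently large $C$. With high probability, the following statements hold.*

*(i) $|\hat{\mathcal C}|\le4h$.*

*(ii) For every $J$ disjoint from $\hat{\mathcal C}$ with $|J|\le m-4h$,*
$$\operatorname{cov}(Z_J\mid Z_{\hat{\mathcal C}})\succeq\frac{\mu}{512}\operatorname{diag}\{\operatorname{var}(Z_j\mid Z_{\hat{\mathcal C}}):j\in J\},$$
*where both sides refer to a new subject, with $\hat{\mathcal C}$ held fixed.*

*(iii) For every $v$ with $\|v\|_0\le cn/L_n$ and every $J\subseteq\{1,\ldots,p\}$,*
$$\Big(\sum_{j\in J}\hat\sigma_j|v_j|\Big)^2\le C\Big(|J|+h+\frac hm\|v\|_0\Big)\|v\|_\Sigma^2.\tag{2.2}$$

One may take $m$ to be a small multiple of $(n/L_n)^{1/2}$, without knowing $h$. Part (ii) then provides a sparse eigenvalue bound for model sizes of that order, which is the range considered by Lin, Cheng and Ing. Part (iii) is a weaker inequality, but it extends to model sizes of order $n/L_n$. It is the reason why the sample size below is linear in $s$.

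## 3. Greedy Estimation and Consistent Variable Selection

### 3.1. The CGA started from the learned set

Let the failure time $T$ and the censoring time $T^c$ be independent given $Z$, and let $T$ have hazard
$$\lambda(t\mid Z)=\lambda_0(t)\exp(Z'\beta^*).$$
Write $\mathcal N=\operatorname{supp}(\beta^*)$, and suppose that $|\mathcal N|\le s$, where $s\ge1$.

**(C3)** $\|\beta^*\|_\Sigma\le b_0$. For some $\tau$ and $\rho>0$, we have $\int_0^\tau\lambda_0(t)\,dt\ge\rho$ and $P(T^c\ge\tau\mid Z)\ge\rho$ almost surely.

Only the variance of the linear predictor is bounded. The coefficients themselves may be arbitrarily large and nearly cancel.

We use the partial likelihood stratified by pairs (Holt and Prentice (1974)). Put $y_k=1$ if the first event in the $k$th pair is the failure of subject $2k-1$. Put $y_k=-1$ if it is the failure of subject $2k$, and $y_k=0$ otherwise. Define
$$l_n(\beta)=\frac1N\sum_{k=1}^N|y_k|\log\big[1+\exp\{-y_k(\boldsymbol Z_{2k-1}-\boldsymbol Z_{2k})'\beta\}\big].\tag{3.1}$$
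Pairing gives a global upper bound on the curvature, even when the covariates are unbounded.

We also treat the *linear model* $Y_i=\boldsymbol Z_i'\beta^*+\varepsilon_i$, with standard normal errors independent of the covariates. Other noise levels follow by rescaling. In this model (C3) is not needed, and we set
$$l_n(\beta)=\frac1{2n}\sum_{k=1}^N\{Y_{2k-1}-Y_{2k}-(\boldsymbol Z_{2k-1}-\boldsymbol Z_{2k})'\beta\}^2.\tag{3.2}$$

Let $\hat\beta_J$ minimize $l_n$ over the vectors supported in $J$. Given a budget $K$, start from $J=\hat{\mathcal C}$ and repeat the following steps.

1. Among the $j\notin J$ with $\hat\sigma_j>0$, choose one that maximizes $|\nabla_jl_n(\hat\beta_J)|/\hat\sigma_j$, and put $J'=J\cup\{j\}$. Stop if there is no such $j$.
2. If $|J\setminus\hat{\mathcal C}|=K$, remove from $J'$ an index $i\in J\setminus\hat{\mathcal C}$ that minimizes $\hat\sigma_i|\hat\beta_{J,i}|$.
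3. If $l_n(\hat\beta_{J'})<l_n(\hat\beta_J)$, replace $J$ with $J'$. Otherwise, stop.

We allow at most $\lceil K\log\{1+nl_n(0)\}\rceil$ iterations, and call the final set $\hat J$. The first $K$ iterations are those of the CGA, applied to covariates standardized given $\hat{\mathcal C}$. Replacement steps of this kind go back to Shalev-Shwartz, Srebro and Zhang (2010).

**Theorem 2.** *Assume (C1) and (C2), together with either the Cox model under (C3) or the linear model. There are constants $A$ and $C$ such that, if*
$$m\ge Ah,\qquad K\ge A(s+h),\qquad n\ge C(K+m^2)L_n,$$
*then, with high probability, all the required minimizers exist and*
$$\|\hat\beta_{\hat J}-\beta^*\|_\Sigma^2\le C\,\frac{KL_n}{n}.\tag{3.3}$$

With $m\asymp h$ and $K\asymp s+h$, the required sample size is of order $(s+h^2)L_n$, and the error is of order $(s+h)L_n/n$. The estimator has $O(s+h)$ nonzero coefficients. The theorem remains true if the entering variable is chosen by refitting over a gradient shortlist, as in the gCGA, or over all candidates, as in FR. The proof needs only that the new loss is no larger than that produced by steps 1 and 2.

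The computation consists of one semidefinite program with $O(n^2+p^2)$ variables, polynomially many determinant exchanges, and the low-dimensional fits. We treat the convex programs as solved exactly. In finite precision, one may scale the columns to unit length and replace $X'X$ in (2.1) with $X'X+\xi I$. The program is then strictly feasible, and a feasible point within one of the optimal value can be found in time polynomial in $n$, $p$ and $\log(1/\xi)$. If $\xi$ is below the smallest eigenvalue of the rescaled $\Sigma$, this changes only the constants in our theorems.

### 3.2. Variable selection consistency

Following Ing and Lai (2011) and Lin, Cheng and Ing (2023), we trim the model using a high-dimensional information criterion:
$$\operatorname{HDIC}(J)=l_n(\hat\beta_J)+|J|\frac{w_nL_n}{n},\qquad
\hat J_{\rm Trim}=\{j\in\hat J:\operatorname{HDIC}(\hat J\setminus\{j\})>\operatorname{HDIC}(\hat J)\}.$$
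The members of $\hat{\mathcal C}$ are trimmed in the same way as the other variables.

Because (C2) permits duplicated covariates, selection requires an identifiability condition. Define
$$\omega_j^2=\min\{\operatorname{var}(Z_j\mid Z_J):j\notin J,\ |J|\le2K\}.$$

**Theorem 3.** *Under the assumptions of Theorem 2, there are constants $C_1$ and $C_2$ such that, if*
$$w_n\ge C_1K\qquad\text{and}\qquad\min_{j\in\mathcal N}\beta_j^{*2}\omega_j^2\ge C_2\frac{w_nL_n}{n},$$
*then $\mathcal N\subseteq\hat J$ and $\hat J_{\rm Trim}=\mathcal N$ with high probability.*

On this event, refitting with the ordinary partial likelihood gives exactly the oracle estimator, so pairing causes no loss of efficiency in the final fit.

To illustrate, return to the first example of Section 1, and give the irrelevant covariates a loading $a$ on $W_3$. The budget $K$ can be a constant, and $\omega_j^2\ge c/(1+a^2)$ for the three relevant covariates. Thus (3.3) holds uniformly in $a$, and selection is consistent whenever $(1+a^2)L_n=o(n)$.

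## 4. An Extension and Lower Bounds

### 4.1. Approximate linear relations

Normalization can impose linear relations that involve many covariates. Conditioning on a small set need not remove such relations. We therefore weaken (C2).

**(C2′)** There are $F$ and $d^*$ with $F\in\mathbb R^h$ and $d_j^*\ge\operatorname{var}(Z_j\mid F)$, and a subspace $\mathcal V\subseteq\mathbb R^p$ of dimension at most $r$, such that
$$\|v\|_\Sigma^2\ge\mu\min_{u\in\mathcal V}\sum_jd_j^*(v_j-u_j)^2\qquad\text{for all }v.$$

The case $r=0$ is (C2). Suppose instead that $\Sigma$ has eigenvalues $\kappa_1\le\cdots\le\kappa_p$, with $\kappa_{r+1}\ge\mu\kappa_{p-r}$ and $1\le r<p/2$. Then (C2′) holds with $h=r$: take the top $r$ principal components for $F$, put $d_j^*=\kappa_{p-r}$, and let the bottom $r$ eigenvectors span $\mathcal V$.

Here we use a rescaled Lasso, as in Kelner et al. (2024), but take its weights from (2.1):
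$$\tilde\beta\in\operatorname*{argmin}_\beta\Big\{l_n(\beta)+\lambda\sum_j\hat d_j^{1/2}|\beta_j|\Big\}.$$

**Theorem 4.** *Let $Z$ be centered Gaussian and satisfy (C2′). Assume either the Cox model under (C3) or the linear model. Let $m\ge8s$ and $K=h+(r+1)m$. There are constants $A$ and $C$ such that, if $\lambda=A(L_n/n)^{1/2}$ and $n\ge C(m^2+K)L_n$, then, with high probability, $\tilde\beta$ exists and*
$$\|\tilde\beta-\beta^*\|_\Sigma^2\le C\,\frac{KL_n}{n}.$$

Taking $m=8s$ and $h=r$ gives the last two rows of the table in Section 1. The first two rows follow from Theorem 2 when $h\le s$, and from Theorem 4 with $r=0$ when $h>s$.

### 4.2. Statistical and computational limits

For an integer $k\ge2$, let $u$ be uniform on the vectors in $\mathbb R^{k^3}$ with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. Put $\theta=1-k^{-6}$.

**(H)** For every $\epsilon>0$, no randomized polynomial-time test based on $O(k^{2-\epsilon})$ observations distinguishes $N(0,I)$ from $N(0,I-\theta uu')$ with both error probabilities tending to zero.

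This is a form of the conjectured hardness of negative-spike sparse principal component analysis. It is unproved. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) support the conjecture with lower bounds for low-degree polynomials, and part (ii) below adapts their reduction.

**Proposition 2.** *Consider Cox models with $\lambda_0=1$, no censoring, $\|\beta^*\|_\Sigma\le1$, and centered Gaussian covariates satisfying (C2) with $\mu=1$.*

*(i) Let $\Sigma=I$, $s\le p/4$ and $s\log(p/s)\le n$. Every estimator satisfies $E\|\hat\beta-\beta^*\|_\Sigma^2\ge cs\log(p/s)/n$ for some $s$-sparse $\beta^*$.*

*(ii) Assume (H). Let $s=h=k$, $p\le k^3$ and $n=O(k^{2-\epsilon})$, for some $\epsilon>0$. No polynomial-time procedure achieves either of the following with probability tending to one, uniformly over these models:*

- *(a) an estimate with $\|\hat\beta-\beta^*\|_\Sigma^2\le1/4$;*
- *(b) a set of $O(k)$ covariates given which every partial correlation matrix of at most $k$ other covariates has its eigenvalues bounded away from zero.*

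The designs used in (ii) have a single outlying eigenvalue. Hence, under (H), the exponent two is optimal both for $h$ in Theorems 1 and 2 and for $s$ in Theorem 4.

## 5. Conclusion

If adjusting for $h$ unknown variables makes a sub-Gaussian design well conditioned, then a comparable conditioning set can be learned from about $h^2\log(np)$ covariate vectors. Greedy selection from this set has an error bound of the same order as for a well-conditioned model with $s+h$ relevant covariates.

Some limitations remain. The procedure needs a lower bound on $\mu$ and an upper bound on $s+h$. Condition (C2) involves all the covariates at once, so it neither implies nor follows from the sparse eigenvalue condition of Lin, Cheng and Ing (2023). We have not analyzed the greedy path of the unpaired partial likelihood. Finally, the constants are not optimized, we report no numerical study, and solving (2.1) on a genomic scale would require a specialized solver.

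## Supplementary Material

Write $|v|_*=\sum_j\hat d_j^{1/2}|v_j|$, and let $v_J$ denote $v$ with its entries outside $J$ set to zero. The constraints in (2.1) give
$$\|Xv\|^2\ge\nu\Big(\sum_j\hat d_jv_j^2-\frac{|v|_*^2}{2m}\Big)\qquad\text{for all }v.\tag{S.1}$$
By the Cauchy–Schwarz inequality,
$$\|Xv\|^2\ge\frac\nu2\sum_j\hat d_jv_j^2\qquad\text{if }\|v\|_0\le m.\tag{S.2}$$
For $j\notin\hat{\mathcal C}$, let $r_j$ be a vector supported in $\hat{\mathcal C}\cup\{j\}$, with $j$th entry one, such that $Xr_j=(I-P_{\hat{\mathcal C}})x_j$. Thus $\|Xr_j\|=\hat\sigma_j$.

### S1. Proof of Proposition 1

Let $V$ be the span of the eigenvectors of $\hat\Pi$ with eigenvalues above $1/2$. Then $q=\dim V\le2\hat h$, and the projection onto $V^\perp$ is at most $2(I-\hat\Pi)$. Hence $\operatorname{dist}(x_j,V)^2\le2\hat d_j$.

In particular, the columns with $\hat d_j=0$ lie in $V$, so $q_1\ge0$. Let $V_1$ be the orthogonal complement of their span within $V$. It has dimension $q_1$, and $\operatorname{dist}(u_j,V_1)\le1$. Also,
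$$|\hat{\mathcal C}|\le|\mathcal C_0|+2q_1\le2q\le4\hat h.$$

Let $\delta_j$ be the distance from $u_j$ to the span of $\{u_i:i\in\mathcal C_1\}$. We claim that $\delta_j^2\le8$. We may assume that $\delta_j>0$, so the second case of Step 3 applies.

Let $M$ be the Gram matrix of the $2q_1+1$ vectors indexed by $\mathcal C_1\cup\{j\}$. Write $M_{-i}$ for $M$ without row and column $i$. The stopping rule gives, for every $i$,
$$(M^{-1})_{ii}=\frac{\det M_{-i}}{\det M}\le\frac{2\det M_{-j}}{\det M}=\frac2{\delta_j^2}.$$

Splitting each vector along $V_1$ and $V_1^\perp$ writes $M$ as a sum of two positive semidefinite matrices. One has rank at most $q_1$, and the other has trace at most $2q_1+1$. By Ky Fan's minimum principle, the $q_1+1$ smallest eigenvalues of $M$ sum to at most $2q_1+1$. Therefore,
$$\frac{(q_1+1)^2}{2q_1+1}\le\operatorname{tr}M^{-1}\le\frac{2(2q_1+1)}{\delta_j^2},$$
which proves the claim. It follows that $\hat\sigma_j^2=2\hat d_j\delta_j^2\le16\hat d_j$. If $\hat d_j=0$, then $\hat\sigma_j=0$.

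Finally, $(I-P_{\hat{\mathcal C}})Xv=X\bar v$ for a vector $\bar v$ that agrees with $v$ outside $\hat{\mathcal C}$. Applying (S.2) to $\bar v$ gives the last assertion, because $\nu/32=\mu/128$ and $\hat\sigma_j=0$ on $\hat{\mathcal C}$. ∎

Pivoted Gram–Schmidt selects $k$ vectors whose volume is at least $1/k!$ times the largest possible (Çivril and Magdon-Ismail (2009)). Step 3 therefore makes at most $2\log_2\{(2q_1)!\}$ exchanges.

### S2. Proof of Theorem 1

We use the standard covariance bound for sub-Gaussian vectors (Vershynin (2018), Theorem 4.6.1). Under (C1), for a fixed subspace of dimension $k$ and any $t\ge0$ with $k+t\le n$, with probability at least $1-2e^{-t}$,
$$|\langle Xu,Xv\rangle-u'\Sigma v|\le C\sqrt{\frac{k+t}{n}}\,\|u\|_\Sigma\|v\|_\Sigma\tag{S.3}$$
for all $u,v$ in the subspace.

Put $k_0=\lfloor c_0n/L_n\rfloor$, where $c_0$ is a sufficiently small constant. A union bound over supports shows that, with high probability,
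$$\tfrac12\|v\|_\Sigma^2\le\|Xv\|^2\le2\|v\|_\Sigma^2\qquad\text{whenever }\|v\|_0\le k_0.\tag{S.4}$$
This involves no eigenvalue condition on $\Sigma$.

We may assume that $F$ consists of linear combinations of the covariates. Indeed, projecting its components onto the span of $Z_1,\ldots,Z_p$ in $L^2$ cannot increase any $\operatorname{var}(Z_j\mid F)$. After orthonormalizing, which may reduce the dimension of $F$, we have
$$Z=BF+W,\qquad E(FF')=I,\qquad E(FW')=0,\qquad\Sigma=BB'+\Psi,\tag{S.5}$$
where $\Psi=\operatorname{cov}(W)$ and $\Psi_{jj}\le d_j^*$.

**Lemma 1.** *Assume (C1). Suppose that $F\in\mathbb R^{h'}$, that $d_j^*\ge\operatorname{var}(Z_j\mid F)$, and that $\Sigma\succeq\mu\{\operatorname{diag}(d^*)-U^*\}$, where $|U_{ij}^*|\le(d_i^*d_j^*)^{1/2}/(4m)$. If $n\ge C(m^2L_n+mh')$, then $\hat h\le h'$ with high probability. For Gaussian $Z$, it suffices that $n\ge C(m^2L_n+h')$.*

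*Proof.* Form $\mathbf F$ and $\mathbf W$ from $F$ and $W$ in the same way that $X$ is formed from $Z$, so that $X=\mathbf FB'+\mathbf W$. Let $\mathbf w_j$ be the columns of $\mathbf W$. Apply (S.3) to the spans of $F$, of $(W_i,W_j)$, and of $(F,W_j)$. With high probability, for all $i,j$,
$$\tfrac34I\preceq\mathbf F'\mathbf F\preceq2I,\qquad
|\mathbf w_i'\mathbf w_j-\Psi_{ij}|\le C\sqrt{\frac{L_n}{n}}\sqrt{d_i^*d_j^*},\qquad
\|\mathbf F'\mathbf w_j\|^2\le C\frac{h'+L_n}{n}d_j^*.$$
Because $2\langle B'v,\mathbf F'\mathbf Wv\rangle\ge-\frac14\|B'v\|^2-4\|\mathbf F'\mathbf Wv\|^2$,
$$X'X\succeq\tfrac12BB'+H,\qquad\text{where }H=\mathbf W'(I-4\mathbf F\mathbf F')\mathbf W.$$

We next show that $H=\gamma\Psi-U^0$, with
$$\gamma\ge\tfrac12\qquad\text{and}\qquad|U_{ij}^0|\le\frac{\nu}{2m}\sqrt{d_i^*d_j^*}.\tag{S.6}$$
In the general case, take $\gamma=1$. The bounds above give $|U^0_{ij}|\le C\{(L_n/n)^{1/2}+h'/n\}(d_i^*d_j^*)^{1/2}$, which implies (S.6).

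In the Gaussian case, $\mathbf W$ is independent of $\mathbf F$. Condition on $\mathbf F$, and let $a_1,\ldots,a_N\in[-7,1]$ be the eigenvalues of $I-4\mathbf F\mathbf F'$. By rotation invariance, $H$ is distributed as $N^{-1}\sum_ka_k\zeta_k\zeta_k'$, with independent $\zeta_k\sim N(0,\Psi)$. Take $\gamma=N^{-1}\sum_ka_k\ge1-8h'/N$. Bernstein's inequality gives $|U^0_{ij}|\le C(L_n/n)^{1/2}(d_i^*d_j^*)^{1/2}$ for all $i,j$ with high probability, and (S.6) follows.

In both cases,
$$X'X\succeq\tfrac12\Sigma-U^0\succeq\nu\{\operatorname{diag}(2d^*)-2U^*-U^0/\nu\}.$$
Let $\Pi$ be the projection onto the column space of $\mathbf F$. Then $x_j'(I-\Pi)x_j\le\|\mathbf w_j\|^2\le2d_j^*$. Thus $(\Pi,\,2d^*,\,2U^*+U^0/\nu)$ is feasible for (2.1), and $\operatorname{tr}\Pi\le h'$. ∎

*Proof of Theorem 1.* We work on the event where (S.4) and the conclusion of Lemma 1, with $U^*=0$ and $h'=h$, both hold. The sample size condition ensures that $m+1\le k_0$. Part (i) follows from Proposition 1.

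For (ii), note that for $j\notin\hat{\mathcal C}$,
$$\operatorname{var}(Z_j\mid Z_{\hat{\mathcal C}})\le\|r_j\|_\Sigma^2\le2\hat\sigma_j^2\le32\hat d_j.$$
If $v$ is supported in $J\cup\hat{\mathcal C}$, then (S.2) and (S.4) give
$$\|v\|_\Sigma^2\ge\frac\nu4\sum_j\hat d_jv_j^2\ge\frac\mu{512}\sum_{j\in J}\operatorname{var}(Z_j\mid Z_{\hat{\mathcal C}})v_j^2.$$
Minimizing over the entries in $\hat{\mathcal C}$ proves (ii).

For (iii), we first show that the program overestimates few of the $d_j^*$. Let
$$\mathcal E=\{j:\hat d_j>8d_j^*/\nu\}.$$
We claim that $|\mathcal E|<2h$. Otherwise, choose $\mathcal E_0\subseteq\mathcal E$ of size $2h$. The vectors supported in $\mathcal E_0$ with $B'v=0$ form a space of dimension at least $h$. Choose $v^{(1)},\ldots,v^{(h)}$ in this space, orthonormal for the inner product $\sum_j\hat d_ju_jv_j$. By (S.2), (S.4) and (S.5),
$$\frac{h\nu}4\le\sum_{k=1}^h\|v^{(k)}\|_\Sigma^2=\sum_{k=1}^hv^{(k)\prime}\Psi v^{(k)}\le\sum_{j\in\mathcal E_0}\frac{\Psi_{jj}}{\hat d_j}<\frac{h\nu}4.$$
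This contradiction proves the claim.

Now let $\|v\|_0\le k_0$. Outside $\mathcal E$, we use (C2):
$$|v_{J\setminus\mathcal E}|_*\le\Big(\frac{8|J|}\nu\sum_jd_j^*v_j^2\Big)^{1/2}\le\Big(\frac{8|J|}{\nu\mu}\Big)^{1/2}\|v\|_\Sigma.\tag{S.7}$$
On $\mathcal E$, we use (S.1) and (S.4):
$$|v_{\mathcal E}|_*\le\Big(2h\sum_j\hat d_jv_j^2\Big)^{1/2}\le2\Big(\frac h\nu\Big)^{1/2}\|v\|_\Sigma+\Big(\frac hm\Big)^{1/2}|v|_*.\tag{S.8}$$
Add these inequalities with $J=\operatorname{supp}(v)$. Since $h/m\le1/4$, we obtain $|v|_*\le C(\|v\|_0+h)^{1/2}\|v\|_\Sigma$. Substitute this bound into (S.8), add (S.7) for a general $J$, and use $\hat\sigma_j\le4\hat d_j^{1/2}$. This gives (2.2). ∎

### S3. Properties of the loss

Both (3.1) and (3.2) are nonnegative and convex, and depend on $\beta$ only through $X\beta$. Differentiating twice shows that, for all $\beta$ and $v$,
$$l_n(\beta+v)\le l_n(\beta)+\nabla l_n(\beta)'v+\tfrac12\|Xv\|^2.\tag{S.9}$$
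Let $\varphi(x)=(1+x^2)^{1/2}-1$. On $[0,\infty)$, this function is convex, increasing, and within constant factors of $\min(x,x^2)$.

**Lemma 2.** *Assume (C1), together with either the Cox model under (C3) or the linear model. With high probability, every $v$ with $\|v\|_0\le k_0$ satisfies*
$$l_n(\beta^*+v)-l_n(\beta^*)\ge c\,\varphi(\|v\|_\Sigma)-C\|v\|_0L_n/n.\tag{S.10}$$
*If, in addition, $l_n(\beta^*+v)\le l_n(0)$, then*
$$l_n(\beta^*+v)-l_n(\beta^*)\ge c\|v\|_\Sigma^2-C\|v\|_0L_n/n.\tag{S.11}$$

*Proof.* In the linear model, $l_n(\beta^*+v)=\frac12\|e-Xv\|^2$, where $e\sim N(0,2I/n)$ is independent of $X$. With $J=\operatorname{supp}(v)$,
$$l_n(\beta^*+v)-l_n(\beta^*)\ge\tfrac14\|Xv\|^2-\|P_Je\|^2.$$
By a chi-squared tail bound and a union bound, $\|P_Je\|^2\le C|J|L_n/n$ for all $J$ with high probability. Both assertions now follow from (S.4).

For the Cox model, we use the classical Hellinger bound for likelihood ratios. Fix $v$ with $\|v\|_\Sigma\le1$, and put
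$$\psi(x)=\frac1{1+e^{-x}},\qquad a=(\boldsymbol Z_1-\boldsymbol Z_2)'\beta^*,\qquad b=(\boldsymbol Z_1-\boldsymbol Z_2)'v.$$
Let $\pi=P(y_1\ne0\mid\boldsymbol Z_1,\boldsymbol Z_2)$. The two hazards have the constant ratio $e^a$, so
$$P(y_1=\pm1\mid\boldsymbol Z_1,\boldsymbol Z_2)=\pi\psi(\pm a).$$
The Hellinger affinity of two Bernoulli laws is at most one minus half the squared difference of their means. Hence,
$$E\exp\Big[-\frac N2\{l_n(\beta^*+v)-l_n(\beta^*)\}\Big]\le\Big(1-\tfrac12E\big[\pi\{\psi(a+b)-\psi(a)\}^2\big]\Big)^N.\tag{S.12}$$

By (C1) and the Paley–Zygmund inequality, $P(|b|\ge\|v\|_\Sigma)\ge c_1$. By Chebyshev's inequality, there is a constant $R$ such that $|\boldsymbol Z_1'\beta^*|$ and $|\boldsymbol Z_2'\beta^*|$ are both at most $R$ with probability at least $1-c_1/2$. On the intersection of these events,
$$\pi\ge\rho^2\{1-\exp(-\rho e^{-R})\},\qquad|\psi(a+b)-\psi(a)|\ge\psi'(2R+1)\|v\|_\Sigma.$$
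Thus the right side of (S.12) is at most $\exp(-cN\|v\|_\Sigma^2)$. By Markov's inequality, with probability at least $1-e^{-t}$,
$$l_n(\beta^*+v)-l_n(\beta^*)\ge2c\|v\|_\Sigma^2-2t/N.$$

For each support of size $k\le k_0$, take a $1/n$-net of the unit ball of $\|\cdot\|_\Sigma$ with at most $(3n)^k$ points. Apply the last bound at every net point, with $t=4kL_n$. The total failure probability is at most $\sum_{k\ge1}(3np)^ke^{-4kL_n}\le C/(np)$.

Moreover, $|l_n(\beta)-l_n(\bar\beta)|\le\sqrt2\|X(\beta-\bar\beta)\|$. Together with (S.4), this proves the inequality in (S.11) for all $k_0$-sparse $v$ with $\|v\|_\Sigma\le1$.

If $c_0$ is small enough, the right side of that inequality is at least $c/2$ on the unit sphere. Convexity then gives the lower bound $c\|v\|_\Sigma/2$ outside the ball, which proves (S.10). Finally, $l_n\ge0$ and $l_n(0)\le\log2$. If $l_n(\beta^*+v)\le l_n(0)$, then (S.10) forces $\|v\|_\Sigma\le C$, and (S.11) follows. ∎

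By (S.4) and (S.10), whenever $|J|+s\le k_0$, the loss is coercive on the vectors supported in $J$, modulo directions along which it is constant. Thus $\hat\beta_J$ exists.

### S4. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Work on the events of Theorem 1, Lemma 2 and (S.4). Take $A\ge4$; the constants $C$ below do not depend on $A$. For the current set $J$, put
$$v=\hat\beta_J-\beta^*,\qquad\Delta=l_n(\hat\beta_J)-l_n(\beta^*).$$
Then $\|v\|_0\le K+4h+s\le2K\le k_0$ and $l_n(\hat\beta_J)\le l_n(0)$.

Suppose that $\Delta\ge KL_n/n$. By (S.11), $\|v\|_\Sigma^2\le C\Delta$. We show that the next iteration reduces $\Delta$ to at most $(1-1/K)\Delta$.

The gradient $\nabla l_n(\hat\beta_J)$ vanishes on $J$. Hence $\nabla_jl_n(\hat\beta_J)=\nabla l_n(\hat\beta_J)'r_j$ for $j\notin\hat{\mathcal C}$, and this is zero when $\hat\sigma_j=0$. Let $g$ be the maximum in step 1, with $g=0$ if there is no candidate. By convexity and (2.2),
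$$\Delta\le\nabla l_n(\hat\beta_J)'v\le g\sum_{j\in\mathcal N\setminus J}\hat\sigma_j|v_j|\le Cg\Big(s+h+\frac{2Kh}m\Big)^{1/2}\Delta^{1/2}.$$
Since $s+h+2Kh/m\le3K/A$, we obtain
$$g^2\ge\frac{A\Delta}{CK}.\tag{S.13}$$

If step 2 removes an index $i$, put $b=\hat\sigma_i|\hat\beta_{J,i}|$. Otherwise, put $b=0$. In the first case, $J\setminus(\hat{\mathcal C}\cup\mathcal N)$ has between $K/2$ and $K$ elements, and $v$ agrees with $\hat\beta_J$ on this set. Thus (2.2) gives $(Kb/2)^2\le CK\|v\|_\Sigma^2$. In either case,
$$b^2\le C\Delta/K.\tag{S.14}$$

Let $j$ be the entering index, and consider
$$\beta=\hat\beta_J-\frac g2\operatorname{sign}\{\nabla_jl_n(\hat\beta_J)\}\frac{r_j}{\hat\sigma_j}-\hat\beta_{J,i}\,r_i,$$
omitting the last term if nothing is removed. This vector is supported in $J'$. By (S.9),
$$l_n(\hat\beta_{J'})-l_n(\hat\beta_J)\le-\frac{g^2}2+\frac12\Big(\frac g2+b\Big)^2\le-\frac{g^2}4+b^2.$$
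By (S.13) and (S.14), the right side is at most $-\Delta/K$ when $A$ is sufficiently large.

Hence the algorithm does not stop early while $\Delta\ge KL_n/n$, and $\Delta$ contracts as claimed. Initially $\Delta\le l_n(0)$, and $\Delta$ never increases. After the prescribed number of iterations, $\Delta\le KL_n/n$. Now (S.11) gives (3.3). ∎

*Proof of Theorem 3.* If $\beta_j=0$ and $\|\beta-\beta^*\|_0\le2K$, then
$$\|\beta-\beta^*\|_\Sigma^2\ge\beta_j^{*2}\omega_j^2.\tag{S.15}$$
For large $C_1$ and $C_2$, (3.3) and (S.15) imply that $\mathcal N\subseteq\hat J$. In particular, $l_n(\hat\beta_{\hat J})\le l_n(\beta^*)$.

If $j\in\hat J\setminus\mathcal N$, then $\hat J\setminus\{j\}$ still contains $\mathcal N$. By (S.11),
$$l_n(\hat\beta_{\hat J\setminus\{j\}})-l_n(\hat\beta_{\hat J})\le l_n(\beta^*)-l_n(\hat\beta_{\hat J})\le CKL_n/n\le w_nL_n/n,$$
so $j$ is removed. If $j\in\mathcal N$, then (S.11) and (S.15) give
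$$l_n(\hat\beta_{\hat J\setminus\{j\}})-l_n(\hat\beta_{\hat J})\ge l_n(\hat\beta_{\hat J\setminus\{j\}})-l_n(\beta^*)\ge c\beta_j^{*2}\omega_j^2-CKL_n/n>w_nL_n/n,$$
so $j$ is retained. ∎

### S5. Proof of Theorem 4

We first bound $\hat h$, using the reweighting theorem of Cohen et al. (2015). It states that, for a matrix with $r$ columns and any $\alpha>0$, one can multiply at most $r/\alpha$ rows by weights in $[0,1]$ so that every leverage score is at most $\alpha$. The leverage scores are the diagonal entries of the projection onto the column space.

Apply this result, with $\alpha=1/(4m)$, to a basis of $\operatorname{diag}(d^*)^{1/2}\mathcal V$. Let $t_j$ be the weights, and put $\bar D=\operatorname{diag}(t_j^2d_j^*)$. The projection $Q$ onto $\bar D^{1/2}\mathcal V$ satisfies $|Q_{ij}|\le1/(4m)$. Since $t_j\le1$, (C2′) implies that
$$\Sigma\succeq\mu(\bar D-\bar D^{1/2}Q\bar D^{1/2}).$$
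Append to $F$ the at most $4rm$ covariates with $t_j<1$. The residual variances are then bounded by the diagonal of $\bar D$. Lemma 1 applies with $h'=h+4rm$, so $|\hat{\mathcal C}|\le16K$ with high probability. We also assume (S.4) and (S.10).

Next, we extend (S.10) to dense vectors by Maurey's sampling argument (Pisier (1981)). Fix an integer $k\ge1$ with $k+16K\le k_0$. Write an arbitrary vector as
$$v=v^0+\sum_{j\notin\hat{\mathcal C}}v_jr_j,$$
with $v^0$ supported in $\hat{\mathcal C}$. Terms with $\hat\sigma_j=0$ can be ignored, because $Xr_j=0$ and, by (S.4), $\|r_j\|_\Sigma=0$.

Let $a=\sum_j\hat\sigma_j|v_j|\le4|v|_*$. Draw $j_1,\ldots,j_k$ independently with probabilities $\hat\sigma_j|v_j|/a$, and set
$$\bar v=v^0+\frac ak\sum_{t=1}^k\operatorname{sign}(v_{j_t})\frac{r_{j_t}}{\hat\sigma_{j_t}},$$
with $\bar v=v^0$ if $a=0$. Then $\|\bar v\|_0\le k+16K$. With respect to this sampling, $\bar v$ has mean $v$ apart from the ignored terms, and $E\|X(\bar v-v)\|^2\le a^2/k$. By (S.9),
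$$El_n(\beta^*+\bar v)\le l_n(\beta^*+v)+8|v|_*^2/k.$$

Put $\|v\|_+=\|v\|_\Sigma+\|Xv\|$. By (S.4), $\|\bar v\|_+\le3\|\bar v\|_\Sigma$. Applying (S.10) to $\bar v$, and then Jensen's inequality, we obtain for every $v$,
$$l_n(\beta^*+v)-l_n(\beta^*)\ge c\,\varphi(\|v\|_+)-C(k+K)\frac{L_n}n-\frac{8|v|_*^2}k.\tag{S.16}$$

By (S.1) and $m\ge8s$, we have $|v_{\mathcal N}|_*\le(s/\nu)^{1/2}\|Xv\|+|v|_*/4$. Therefore,
$$|\beta^*+v|_*-|\beta^*|_*\ge|v|_*-2|v_{\mathcal N}|_*\ge\tfrac12|v|_*-C\sqrt s\,\|v\|_+.\tag{S.17}$$

Let $\Phi(v)$ be the penalized loss at $\beta^*+v$ minus that at $\beta^*$. For a large integer constant $M$, put $R=M\lambda^2K$ and $k=32MK$. The sample size condition, with its constant chosen after $A$ and $M$, ensures that $R\le1$ and $k+16K\le k_0$.

Suppose that $\|v\|_+^2+\lambda|v|_*=R$. Then $8|v|_*^2/k\le\lambda|v|_*/4$, and (S.16) and (S.17) give
$$\Phi(v)\ge c\|v\|_+^2+\frac\lambda4|v|_*-C\lambda\sqrt s\,\|v\|_+-\frac{CMKL_n}n\ge R\Big(c'-\frac CM-\frac C{A^2}\Big).$$
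This is positive for large $A$ and $M$.

Since $\Phi$ is convex and $\Phi(0)=0$, every $v$ with $\Phi(v)\le0$ satisfies $\|v\|_+^2+\lambda|v|_*<R$. This sublevel set is bounded modulo directions along which $\Phi$ is constant, so a minimizer exists. Every minimizer satisfies $\|v\|_\Sigma^2\le R=MA^2KL_n/n$. ∎

### S6. Proof of Proposition 2

(i) The Kullback–Leibler divergence between one observation under $\beta$ and one under $\beta+v$ is
$$E(e^{Z'v}-1-Z'v)=e^{\|v\|^2/2}-1\le\|v\|^2\qquad\text{for }\|v\|\le1.$$
There are at least $\exp\{cs\log(p/s)\}$ unit vectors that are $s$-sparse and have pairwise distances at least $c$ (see Raskutti, Wainwright and Yu (2011)). Scale them by a small multiple of $\{s\log(p/s)/n\}^{1/2}$, and apply Fano's inequality.

(ii) We may assume that $\epsilon<1$ and $n\asymp k^{2-\epsilon}$, because a procedure can ignore extra observations. Take two independent samples of size $n$ from the distribution to be tested in (H). Under the alternative, (C2) holds with $\mu=1$ and $F=Z_{\operatorname{supp}(u)}$. It continues to hold when one coordinate is deleted.

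Suppose that (a) can be achieved. For each coordinate $i$, generate exponential failure times with rate $e^{Z_i}$ in the first sample, and run the estimator with the remaining covariates $Z_{-i}$. Reject the null hypothesis if, for some $i$, the fitted linear predictor predicts $Z_i$ in the second sample with mean squared error at most $1/2$.

Under the null, each prediction residual is conditionally Gaussian with variance at least one. The rejection probability is therefore at most $k^3e^{-cn}$.

Under the alternative, the precision matrix is $I+\theta(1-\theta)^{-1}uu'$. For $i\in\operatorname{supp}(u)$, it follows that $Z_i=Z_{-i}'\beta^*+\zeta$, where $\beta^*$ is $(k-1)$-sparse, $\operatorname{var}(Z_{-i}'\beta^*)\le1$, and $\operatorname{var}(\zeta)\le2k^{-5}$. The total variation distance between two exponential laws is at most the absolute difference of their log rates. Thus the generated data are within total variation distance $O(nk^{-5/2})=o(1)$ of a sample from the Cox model with coefficient $\beta^*$. With probability tending to one, the prediction residual has variance at most $1/4+o(1)$, and the test rejects. This contradicts (H).

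Suppose that (b) can be achieved, with sets of size at most $C'k$. Compute the set $\mathcal C$ from the first sample, attaching independent standard exponential failure times if the procedure requires outcomes.

Under the alternative, suppose that $J=\operatorname{supp}(u)\setminus\mathcal C$ has at least two elements. Then
$$\operatorname{cov}(Z_J\mid Z_{\mathcal C})=\{I+\theta(1-\theta)^{-1}u_Ju_J'\}^{-1},$$
where $u_J$ is regarded as a vector in $\mathbb R^J$. This matrix has diagonal entries at least $1/2$ and an eigenvalue of order at most $k^{-5}$, so (b) fails. A successful $\mathcal C$ therefore omits at most one element of $\operatorname{supp}(u)$. Consequently, $\operatorname{cov}(Z_{\mathcal C})$ has an eigenvalue of at most $1-\theta(1-1/k)\le2/k$.

Reject the null hypothesis if $|\mathcal C|\le C'k$ and the covariance matrix of $Z_{\mathcal C}$ in the second sample has an eigenvalue below $1/2$. Since $k=o(n)$, (S.3) shows that both error probabilities tend to zero. This again contradicts (H). ∎
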